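# On the Cost of Giving Contrastive Divergence an Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive Divergence (CD) trains a Restricted Boltzmann Machine (RBM) from a few Gibbs samples. Sutskever and Tieleman showed that the $CD_1$ update is not a gradient, and exhibited a closed path along which it gains height.

We determine how far this extends to other learning rules. We consider all rules that process one training point at a time, access a binary RBM only through its two conditional samplers, and have uniformly bounded second moments. Fix the architecture, with $m$ hidden units. If a nonzero rule is the gradient of an objective that is locally maximized at the true parameters, it needs $\Omega(e^{Bm/(m+1)})$ expected sampler calls on some RBM with parameters bounded by $B$. If a consistent rule responds to the data at zero weights and uses at most $T$ expected calls, it gains height $\Omega(1/\log T)$ along a closed path of length at most one. Both orders are attained. With two training points per update, six calls give an exact gradient.

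## 1 INTRODUCTION

RBMs are Markov Random Fields in which each of two layers is easy to sample given the other. Their likelihood gradient is expensive, because it involves an expectation under the equilibrium distribution. CD (Hinton, 2002) replaces that expectation with the result of a short Gibbs chain started at a training point.

Sutskever and Tieleman (2010), following Tieleman (2007), proved that the expected $CD_1$ update is not the gradient of any function. They also integrated it numerically around a circle of length one and found an elevation of about 0.008, where a gradient would give zero. These results concern one formula. They leave open whether longer chains, correction terms, restarts or adaptive stopping could turn the same kind of samples into the gradient of some useful objective.

We answer this for rules that use one training point per update, see the model only through its samplers, and have bounded second moments. Section 3 gives the definitions. Our results are as follows.

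- Every consistent, responsive rule with a budget of $T$ expected sampler calls has elevation $\Omega(1/\log T)$. This order is optimal for each architecture.
- Every nonzero rule with a proper objective needs $\Omega(e^{Bm/(m+1)})$ expected calls in the worst case over parameters bounded by $B$. An exact pseudolikelihood rule needs only $O(m^4e^{Bm/(m+1)})$.
- A consistent, responsive gradient rule that only continues from states it has visited needs exponentially many calls in $m$ in the worst case, even with weights bounded by a constant.
- The restriction to one training point is necessary. With two points, six calls suffice.

## 2 RELATED WORK

The closest result is the theorem of Sutskever and Tieleman (2010). CD does have an objective for certain other Markov chains (Hyvärinen, 2007), and Minimum Probability Flow (Sohl-Dickstein et al., 2011) is a relative of CD that has one by design. These methods use more access to the model than the two block samplers provide. Qiu et al. (2020) estimate the likelihood gradient without bias by running coupled chains for a random time. Yair and Michaeli (2021) interpret CD as an adversarial game. Jiang et al. (2018) and Glaser et al. (2024) prove convergence and rates in exponential families. We know of no earlier lower bound in which both the rule and the objective are arbitrary.

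Frongillo et al. (2022) characterize the proper losses that can be estimated from a fixed number of *equilibrium* samples. In their setting one training point and two model samples suffice. We show that conditional samples behave differently. The benefit of scoring several observations together was studied by Casalaina-Martin et al. (2017).

Our upper bound is a Bernoulli factory, which simulates one coin using others of unknown bias. Related factories are the two-coin algorithm (Gonçalves et al., 2017) and its cascading version for products of odds (Stumpf-Fétizon and Gonçalves, 2025). Aborting a factory symmetrically is an idea of Vats et al. (2022). We use gambler's ruin for a periodic walk (see Dubins, 1996) and a weighted rounding lemma, whose constant $m/(m+1)$ is familiar from unweighted rounding (Knuth, 1995; Doerr, 2000). The lower bounds use Le Cam's two-point method and the connection between proper scores and convexity (Savage, 1971).

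## 3 PRELIMINARIES

This section defines the model and the class of learning rules.

### 3.1 RESTRICTED BOLTZMANN MACHINES

An RBM on $v\in\{0,1\}^n$ and $h\in\{0,1\}^m$, with $n,m\ge1$, has parameters $\theta=(a,b,W)\in\mathbb R^d$, where $d=n+m+nm$. Its distribution is

$$P_\theta(v,h)\propto \exp(\theta\cdot s(v,h)),\qquad s(v,h)=(v,h,vh^\top).$$

Given one layer, the units of the other are independent. Their log-odds are $a+Wh$ for the visible layer and $b+W^\top v$ for the hidden layer. We write

$$\sigma(x)=\frac1{1+e^{-x}},\qquad \kappa=\frac m{m+1},$$

and use $\|\cdot\|_\infty$ for the largest absolute entry.

### 3.2 GIBBS RULES

A *call* returns a fresh sample from $P_\theta(H|v)$ or $P_\theta(V|h)$, for a binary vector $v$ or $h$ chosen by the caller.

A *Gibbs rule* is a randomized algorithm that receives one training point $v$, makes calls adaptively, and outputs an update $X\in\mathbb R^d$. It has no other access to $\theta$. We require $E[X_k^2]\le1$ for all $k,v,\theta$; any uniform bound reduces to this by scaling. The *cost* $T(\theta)$ is the expected number of calls, maximized over $v$, and is assumed finite for each $\theta$. Other computation is free.

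Write $U_v(\theta)=E[X]$. The expected update for a data distribution $D$ is $\sum_vD(v)U_v(\theta)$, with or without averaging over minibatches. We use the following terms.

- The rule is *nonzero* if some $U_v$ is not identically zero.
- It is *consistent* if $\sum_vP_\theta(v)U_v(\theta)=0$ for all $\theta$, so that a correct model is a fixed point.
- It is *$\delta$-responsive*, for $0<\delta\le1$, if the following holds whenever $a_1\in[0,1]$ and all other parameters are zero: the $a_1$-coordinate of $U_v$, averaged uniformly over the points with $v_1=1$, is at least $\delta$.
- It *has an objective* if $U_v=\nabla S_v$ for some functions $S_v$. The objective is *proper* if every $\theta^*$ in some dense open set is a local maximum, not necessarily strict, of $\theta\mapsto\sum_vP_{\theta^*}(v)S_v(\theta)$.
- Its *elevation* is the supremum of $|\oint_\gamma U_v\cdot d\theta|$ over all $v$ and all closed piecewise smooth paths $\gamma$ of length at most one.

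For example, $CD_k$ is a consistent, $1/4$-responsive Gibbs rule of cost $2k+1$. The class also allows several chains, random chain lengths, restarts from arbitrary states, and arbitrary bounded statistics of the samples. It does not include persistent chains, tempering or mean-field iterations.

## 4 CHEAP GIBBS RULES THAT LEARN ARE NOT GRADIENTS

A single biased coin can be represented by an RBM with zero weights or by one with very large weights. We show that a consistent gradient rule must update the visible bias equally in both representations. In the second representation, however, the samplers reveal almost nothing about the coin.

### 4.1 TWO LEMMAS

**Lemma 1.** *Couple two runs of a Gibbs rule, at $\theta$ and $\theta'$, with the same input $v$ and the same internal randomness. If they ever receive different answers with probability at most $\rho$, then $\|U_v(\theta)-U_v(\theta')\|_\infty\le2\sqrt\rho$. If the answer distributions of every call are within total variation $\epsilon$, there is a coupling with $\rho\le\epsilon T(\theta)$.*

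*Proof.* The outputs agree unless an answer differs, and $E[(X_k-X'_k)^2]\le4$. The first claim follows from Cauchy–Schwarz. For the second, couple each call maximally. The first disagreement occurs at call $l$ with probability at most $\epsilon$ times the probability that the run at $\theta$ makes an $l$th call. Now sum over $l$. ∎

In particular, each $U_v$ is continuous. Hence a rule with a proper objective is consistent.

A *slice* is obtained by choosing a visible unit $i$, fixing the other visible biases, and setting all rows of $W$ except row $i$ to zero. On a slice, the other visible units are independent of $V_i$ and have a fixed distribution $Q$. The log-odds of $V_i$ is

$$u=a_i+\sum_{j=1}^m\log\frac{1+e^{b_j+W_{ij}}}{1+e^{b_j}}.\tag{1}$$

For $y\in\{0,1\}$, let $\omega_y$ be the $Q$-average of the 1-forms $U_v\cdot d\theta$ with $v_i=y$, restricted to the slice. Let $\phi$ be the $a_i$-coordinate of $\omega_1$.

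**Lemma 2.** *For a consistent rule, $\omega_0=-e^u\omega_1$ and $|\phi|\le e^{-u}$ on every slice. If the rule also has an objective, then on each slice $\phi$ is a continuous function of $u$ alone.*

*Proof.* Consistency says that $\sigma(-u)\omega_0+\sigma(u)\omega_1=0$. The coordinates of $\omega_0$ lie in $[-1,1]$, which gives the bound on $\phi$.

If there is an objective, write $\omega_y=d\bar S_y$. The function $J=\bar S_0+e^u\bar S_1$ satisfies $dJ=e^u\bar S_1\,du$. By eq. 1, we may replace $a_i$ by $u$ as a global coordinate on the slice. So $J$ depends only on $u$, and the same is then true of $\bar S_1=e^{-u}J'(u)$ and of $\phi=\partial\bar S_1/\partial u$. ∎

### 4.2 THE ELEVATION ALONG A CLOSED PATH

**Theorem 1.** *Suppose a consistent, $\delta$-responsive Gibbs rule has cost at most $T$ everywhere, where $T\ge1$. Then its elevation is at least*

$$\frac{\delta}{2^{13}L},\qquad L=\lceil\log(256\,T/\delta^3)\rceil .$$

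*Proof.* Consider the plane with coordinates $(u,t)$ given by

$$a_1=u-t,\qquad b_1=-t,\qquad W_{11}=2t,$$

with all other parameters zero. It lies in a slice, and its coordinate $u$ agrees with eq. 1. On this plane write $\omega_1=\phi\,du+\psi\,dt$.

We first bound $\phi$ at $t=L$. Let $u\in[0,1]$ and $u'=\log(4/\delta)>1$. Lemma 2 gives $|\phi(u',L)|\le\delta/4$. The samplers at $(u,L)$ and $(u',L)$ differ only in the log-odds of $V_1$, which are $u\pm L$ and $u'\pm L$. Their total variation distance is at most $e^{u'-L}\le\delta^2/(64T)$. Lemma 1 therefore gives $|\phi(u,L)|\le\delta/2$. By responsiveness,

$$g(u):=\phi(u,0)-\phi(u,L)\ge\delta/2\qquad(0\le u\le1).$$

Let $\epsilon$ be the elevation. Divide $[0,1]\times[0,L]$ into $64L$ squares of side $1/8$. In parameter space each has perimeter $(1+\sqrt6)/4<1$. So for $x\in\{1/2,1\}$, the integrals of $\omega_0$ and $\omega_1$ around $[0,x]\times[0,L]$ are at most $\eta=64L\epsilon$ in absolute value.

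Put $\Psi(u)=\int_0^L\psi(u,t)\,dt$ and $f(x)=\int_0^xg(u)\,du-\Psi(0)$. Using $-\omega_0=e^u\omega_1$ and integrating by parts, we find

$$\oint\omega_1=f(x)+\Psi(x),\qquad -\oint\omega_0=e^x\big(f(x)+\Psi(x)\big)-\int_0^xe^uf(u)\,du .$$

Hence $|\int_0^xe^uf|\le4\eta$, and the integral of $e^uf$ over either half of $[0,1]$ is at most $8\eta$ in absolute value.

On the other hand, $f'\ge\delta/2$. If $f(1/2)\ge0$, the integral over the right half is at least $\delta/16$. Otherwise the integral over the left half is at most $-\delta/16$. Thus $512L\epsilon\ge\delta/16$. ∎

### 4.3 A STRONGER STATEMENT FOR PROPER OBJECTIVES

A rule could try to evade Theorem 1 by ignoring the data at zero weights and learning only elsewhere. For proper objectives this is impossible, so the next theorem needs no responsiveness assumption.

**Theorem 2.** *For every nonzero Gibbs rule with a proper objective, there is a constant $c>0$, depending on the rule, such that for all sufficiently large $B$,*

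$$\sup_{\|\theta\|_\infty\le B}T(\theta)\ \ge\ c\,e^{Bm/(m+1)}.$$

*In particular, a Gibbs rule with bounded cost and a proper objective has expected update zero for all data and all parameters.*

The main step is a maximum principle.

**Lemma 3.** *Suppose a Gibbs rule has a proper objective, and that*

$$\sum_{v:\,v_i=1}P_\theta(v)\frac{\partial S_v}{\partial a_i}(\theta)=0\quad\text{for all } i \text{ and all }\theta\text{ with } b=0,\ W=0.\tag{2}$$

*Then every $U_v$ is identically zero.*

*Proof.* Use the coordinates $x_k=e^{\theta_k}$. The unnormalized probability $Z_v(x)=\sum_h\exp(\theta\cdot s(v,h))$ is a polynomial that is affine in each $x_k$. Define

$$F(x^*,x)=\sum_vZ_v(x^*)S_v(x),\qquad G(x)=F(x,x).$$

We use the following fact twice. If a function on an open box is convex in each coordinate and attains its maximum, then it is constant. This follows by moving one coordinate at a time.

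*Step 1: $G$ is convex in each coordinate.* Let $x^*$ and $x$ lie on one line in direction $k$. Then $F=A_0(x_k)+x_k^*A_1(x_k)$ with $A_0,A_1$ continuously differentiable. Consistency gives $A_0'+x_kA_1'=0$, so

$$\frac{\partial G}{\partial x_k}=A_1,\qquad \frac{\partial F}{\partial x_k}=(x_k^*-x_k)A_1',\qquad A_1'=\sum_v\frac{\partial Z_v}{\partial x_k}\frac{\partial S_v}{\partial x_k}.$$

The last sum is continuous on the whole parameter space. If it were negative somewhere, it would be negative on an open set. Each $x^*$ in that set would be a strict local minimum of $F(x^*,\cdot)$ in direction $k$, contradicting properness. So $A_1'\ge0$, and $G$ is convex in $x_k$. When $b=0$ and $W=0$, eq. 2 shows that $G$ is affine in each $e^{a_i}$.

*Step 2: normalization.* For each $v$, consider $\theta_L=(L(2v-\mathbf 1),b,W)$ as $L\to\infty$. Uniformly for $(b,W)$ in compact sets, $1-P_{\theta_L}(v)=O(e^{-L})$. Consistency and the boundedness of the updates then give $\|\nabla_\theta S_v(\theta_L)\|=O(e^{-L})$. Hence $S_v(\theta_L)$ converges to a limit that does not depend on $(b,W)$. Subtracting a constant from $S_v$, we make this limit zero.

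*Step 3: $G=0$.* Fix $(b,W)$ and put $\hat G=G/\prod_i(1+e^{a_i})$. This is a combination of the $S_{v'}$ with bounded coefficients. At $\theta_L$, the coefficient of each $v'\ne v$ is $O(e^{-L})$, while $S_{v'}=O(L)$. With Step 2, this shows that $\hat G$ tends to zero at every corner of the cube $[-L,L]^n$ of visible biases.

The transformation $g\mapsto(1-p)\,g(p/(1-p))$ preserves convex functions and affine functions. So $\hat G$ is convex in each $p_i=\sigma(a_i)$, and on the cube it is at most its largest corner value. Letting $L\to\infty$ gives $G\le0$ everywhere.

When $b=0$ and $W=0$, the function $\hat G$ is affine in each $p_i$. It is then also at least its smallest corner value, so $G=0$ there. Thus $G$ attains its maximum and is identically zero.

*Step 4: $S_v=0$.* Let $O$ be any open ball inside the dense open set from the definition of properness. Since $G=0$, the relatively closed sets

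$$O_r=\{x^*\in O:\ F(x^*,x)\le0\text{ whenever }\|x-x^*\|<1/r\},\qquad r=1,2,\dots,$$

cover $O$. By Baire's theorem, some $O_r$ contains an open box $O'$ of diameter less than $1/r$.

Fix $x\in O'$. The polynomial $F(\cdot,x)$ is affine in each coordinate, nonpositive on $O'$, and zero at $x$. It is therefore the zero polynomial. The $Z_v$ are linearly independent, because they carry distinct monomials in the $e^{a_i}$. So $S_v(x)=0$ for all $v$. As $O$ was arbitrary, each $S_v$ vanishes on a dense set, and hence everywhere. ∎

*Proof of Theorem 2.* By Lemmas 2 and 3, there is a slice on which $\phi=\phi(u)$ and $\phi(u_0)\ne0$ for some $u_0$. Choose $t_1>0$ with $e^{-u_0-t_1}<|\phi(u_0)|$, so that $\phi(u_0+t_1)\ne\phi(u_0)$.

For $t\in\{0,t_1\}$, take the point of this slice with

$$a_i=u_0-\kappa B+t,\qquad b_j=-\kappa B+t,\qquad W_{ij}=B-t\qquad(1\le j\le m).$$

Here $b_j+W_{ij}=B/(m+1)$, so eq. 1 gives $u\to u_0+t$ as $B\to\infty$. For large $B$, the values of $\phi$ at the two points therefore differ by at least a positive constant.

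The relevant conditional log-odds are as follows.

| Unit and condition | Log-odds |
|---|---|
| $H_j$ given $v_i=1$ | $B/(m+1)$ |
| $H_j$ given $v_i=0$ | $-\kappa B+t$ |
| $V_i$ given $k$ active hidden units | $u_0+(k-\kappa)B+(1-k)t$ |

The first row and the case $k=1$ do not depend on $t$. Every other entry has the same sign at both points and magnitude at least $\kappa B-O(1)$. So the answers to any call are within total variation $O(e^{-\kappa B})$. Lemma 1 now gives $T(\theta)=\Omega(e^{\kappa B})$ at the point with $t=0$, which satisfies $\|\theta\|_\infty\le B$ for large $B$. ∎

### 4.4 RULES THAT FOLLOW THE CHAIN

Say that a rule *follows the chain* if every call conditions on the training point or on the answer to an earlier call. This permits branching and adaptive stopping, and it includes $CD_k$.

**Theorem 3.** *Suppose a consistent, $\delta$-responsive Gibbs rule follows the chain and has an objective. For every $B>0$ there is a $\theta$ with $\|W\|_\infty=B$ and*

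$$T(\theta)\ge\frac{\delta^3}{192}\cosh(B/4)^{m/2}-1 .$$

*Proof.* Set $W_{1j}=B$ and $b_j=-B/2$ for all $j$, set $a_1=u-mB/2$, and let all other parameters be zero. This agrees with eq. 1. Let $\theta$ have $u=0$ and let $\theta'$ have $u=\log(2/\delta)$.

By Lemma 2, $\phi(\theta)\ge\delta$ and $\phi(\theta')\le\delta/2$. So by Lemma 1, there is an input with $v_1=1$ on which any coupled runs disagree with probability at least $\delta^2/16$.

Since $\theta'$ only increases $a_1$, we can couple the runs to agree until the run at $\theta$ receives $V_1=0$. Until then, all hidden vectors have independent Bernoulli$(\sigma(B/2))$ entries. For such a vector $h$, the inequality $\sigma(-x)\le e^{-x/2}$ gives

$$E\,P_\theta(V_1=0|h)\le E\exp\Big(-\frac B2\sum_j\big(h_j-\tfrac12\big)\Big)=\cosh(B/4)^{-m}=:\rho .$$

Draw the first $N$ such hidden vectors in advance. A union bound over these vectors and the first $N$ calls shows that these calls return $V_1=0$ with probability at most $N^2\rho$. Markov's inequality then gives

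$$\delta^2/16\le N^2\rho+T(\theta)/N.$$

Taking $N=\lceil32T(\theta)/\delta^2\rceil$ yields $N\ge\delta\rho^{-1/2}/6$, which implies the claim. ∎

The proofs of Theorems 1 and 3 apply Lemma 1 only to machines that differ in $a_1$. Both theorems therefore hold even if the rule can read every other parameter, provided that the $U_v$ are continuous.

## 5 RULES THAT ATTAIN THE BOUNDS

We now show that the orders in Theorems 1 and 2 cannot be improved.

**Theorem 4.** *There is an absolute constant $c_0$ such that the following hold for all $n$ and $m$.*

*(i) Some Gibbs rule has the proper objective $S_v=\frac1n\sum_i\log P_\theta(v_i|v_{-i})$ and cost*

$$T(\theta)\le c_0m^4e^{\kappa\|W\|_\infty}.$$

*(ii) For every $T\ge c_0m^6$, some consistent, $\frac1{8n}$-responsive Gibbs rule has cost at most $T$ everywhere and elevation at most $4m\sqrt{(n+1)d}/\log T$.*

The objective in (i) is the log pseudolikelihood (Besag, 1975), which is proper by Gibbs' inequality. The rule has the same form as CD:

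1. Choose $i$ uniformly at random.
2. Obtain $v'$ from $v$ by resampling bit $i$ from $P_\theta(V_i|v_{-i})$.
3. Sample $h$ from $P_\theta(H|v)$ and $h'$ from $P_\theta(H|v')$.
4. Return $s(v,h)-s(v',h')$.

The output lies in $[-1,1]^d$, and given $i$ its mean is $\nabla\log P_\theta(v_i|v_{-i})$. The difficulty is step 2. The hidden units are summed out there, so no call provides this sample.

### 5.1 THE FORMAL PROOF

We prove part (i). Fix $i$ and $v_{-i}$, and let $B=\|W\|_\infty$. Let $v^0,v^1$ be the two completions of $v_{-i}$, and put $e^u=P(v^1)/P(v^0)$. We must simulate a coin of bias $\sigma(u)$.

A *plan* $\pi$ consists of a hidden vector $h$ and an ordering $j_1,\dots,j_m$ of the hidden units. Put $N=m+1$ and define

$$p_k=P(H_{j_k}=h_{j_k}|v^0),\qquad q_k=P(H_{j_k}=h_{j_k}|v^1)\qquad(1\le k\le m),$$

together with $p_N=P(V_i=1|h)$ and $q_N=1-p_N$. Each of these coins costs one call. Factoring $P(v^1,h)/P(v^0,h)$ in two ways gives

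$$e^u=\prod_{k=1}^Np_k/q_k .$$

Extend $p$ and $q$ to $\mathbb Z$ with period $N$. Define $\mu_0=1$ and $\mu_x/\mu_{x-1}=p_x/q_x$, so that $\mu_{x+N}=e^u\mu_x$. The *barrier* of the plan is

$$C(\pi)=\max_{0\le x\le m,\ 1\le k\le m}\ \frac{\mu_x}{\mu_{k-1}p_k}.\tag{3}$$

Since $\mu_{k-1}p_k=\mu_kq_k$, the ratios in eq. 3 include $1/p_k$ and $1/q_k$ for every $k\le m$. Each ratio is a product in which each of $p_1,q_1,\dots,p_m,q_m$ has exponent $-1$, $0$ or $1$.

**Lemma 4.** *Given any plan $\pi$, a coin of bias exactly $\sigma(u)$ can be simulated with at most $2N^2C(\pi)$ expected calls.*

*Proof.* Start a walk on $\mathbb Z$ at 0. At $x$, choose a direction fairly. Move right with probability $p_{x+1}$ or left with probability $q_x$, according to the direction, and otherwise stay. Stop at $\pm N$, and return 1 if the walk stops at $N$.

The walk is reversible with respect to $\mu$, and the edge $(k-1,k)$ has resistance $r_k=2/(\mu_{k-1}p_k)$. Write $R(x,y)=\sum_{x<k\le y}r_k$. We use two standard formulas for a walk on a path (Lyons and Peres, 2016, Chapter 2). The probability of stopping at $N$ is $R(-N,0)/R(-N,N)$, and the expected number of visits to $x$ is

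$$\mu_x\,\frac{R(-N,\min(0,x))\,R(\max(0,x),N)}{R(-N,N)}.$$

Since $r_{k-N}=e^ur_k$, the stopping probability is $\sigma(u)$. Pairing $x$ with $x-N$, the expected number of steps is

$$\sum_{x=0}^m\mu_x\big[\sigma(u)R(x,N)+\sigma(-u)R(0,x)\big].\tag{4}$$

For $1\le k\le m$ we have $\mu_xr_k\le2C(\pi)$. The resistance $r_N=2/\mu_m+2e^{-u}$ appears only with the factor $\sigma(u)$, and

$$\sigma(u)\mu_xr_N=2\sigma(u)\frac{\mu_x}{\mu_m}+2\sigma(-u)\frac{\mu_x}{\mu_0}\le2C(\pi).$$

So each of the $N^2$ pairs $(x,k)$ contributes at most $2C(\pi)$ to eq. 4. ∎

Next we show that a plan with a low barrier exists.

**Lemma 5.** *Consider at most $m$ pairs $\alpha_j,\beta_j\ge0$ with $\alpha_j+\beta_j\le B$. One can order the pairs and choose a step $+\alpha_j$ or $-\beta_j$ from each so that all partial sums, including the empty one, lie in an interval of length $\kappa B$.*

*Proof.* Assume $B>0$, and fix $w$ with $\kappa B<w<B$. We find a walk that stays in $[0,w]$, with a free choice of starting point.

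Put the pairs with $\alpha_j+\beta_j>w$ first. For such a pair, map $x\in[0,w]$ to $x+\alpha_j$ if $x\le w-\alpha_j$, and to $x-\beta_j$ if $x\ge\beta_j$. The two domains are disjoint, and so are the two images. Hence this partial map is injective and preserves Lebesgue measure. It is undefined on a set of measure at most $\alpha_j+\beta_j-w\le B-w$.

The composition of these maps is therefore defined on a set of measure at least $w-m(B-w)>0$. Start at a point of that set. For each remaining pair, $\alpha_j+\beta_j\le w$, so from any point of $[0,w]$ one of the two steps stays inside. There are finitely many orders and choices, so we may let $w$ decrease to $\kappa B$. ∎

**Lemma 6.** *Some plan has $C(\pi)\le4me^{\kappa B}$.*

*Proof.* Choosing $h_j=y$ contributes the step $\log[P(H_j=y|v^0)/P(H_j=y|v^1)]$ to the sequence $\log\mu_x$. Of the two possible steps, one is nonnegative and the other is nonpositive. They differ by $|W_{ij}|\le B$.

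Call unit $j$ *frozen* if one of its values has probability below $1/(2m)$ under both $v^0$ and $v^1$. Apply Lemma 5 to the units that are not frozen. Then append the frozen units, each with its likely value. Their steps have total magnitude at most $-m\log(1-\frac1{2m})\le\log2$.

Thus $\mu_x/\mu_y\le2e^{\kappa B}$ for $0\le x,y\le m$. Moreover, $\max(p_k,q_k)\ge1/(2m)$ for every $k\le m$. The claim follows from eq. 3 and $\mu_{k-1}p_k=\mu_kq_k$. ∎

It remains to find a good plan without knowing $\theta$. We do this with a pilot experiment.

Put $K=5m^2$. For each hidden unit $j$ and each $z\in\{0,1\}$, call $P(H|v^z)$ at the times of an independent rate-one Poisson process, and record only bit $j$. Let $\tau_{jzy}$ be the time at which the value $y$ is recorded for the $K$th time. By Poisson thinning, the $4m$ variables

$$Y_{jzy}=\tau_{jzy}P(H_j=y|v^z)/K$$

are independent and distributed as $\mathrm{Gamma}(K,1)/K$, whatever $\theta$ is.

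Let $\hat C(\pi)$ be eq. 3 evaluated with the estimates $K/\tau_{jzy}$ in place of the probabilities. With $\mathcal E=\sum|\log Y_{jzy}|$, every plan satisfies

$$|\log\hat C(\pi)-\log C(\pi)|\le\mathcal E.\tag{5}$$

The Gamma moments give $E[Y^r]=1+O(1/K)$ for $r=\pm2,\pm4$. By Cauchy–Schwarz,

$$E[e^{2|\log Y|}]\le1+E|Y^2-1|+E|Y^{-2}-1|=1+O(1/m).$$

Independence then gives $E[e^{2\mathcal E}]=O(1)$, with an absolute constant.

Let $\hat\pi$ minimize $\hat C$, and write $\hat C_*=\hat C(\hat\pi)$ and $C_*=\min_\pi C(\pi)$. For every plan, $K\hat C(\pi)$ is at least each of the times $\tau$ on which it depends. So at time $t$ we know all plans with $K\hat C(\pi)\le t$. It follows that $K\hat C_*$ is a stopping time at which $\hat\pi$ is known. We stop the pilot then and apply Lemma 4 to $\hat\pi$ with fresh calls. The resulting coin is exact whichever plan was selected.

By optional stopping and eq. 5, the pilot makes $2mK\,E[\hat C_*]=O(m^3C_*)$ expected calls. Also $C(\hat\pi)\le e^{2\mathcal E}C_*$, so the walk makes $O(m^2C_*)$ expected calls. Lemma 6 completes the proof of part (i). ∎

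### 5.2 APPLICATION TO A FIXED BUDGET

To prove part (ii), draw an independent threshold $\Lambda$ with $\log\Lambda$ uniform on $[0,\frac12\log T]$. Run the same rule, but return zero if the pilot has not stopped by time $K\Lambda$.

*Cost.* The pilot makes at most $2mK\sqrt T$ expected calls. The walk is run only when $\hat C_*\le\sqrt T$, and then $C(\hat\pi)\le e^{\mathcal E}\sqrt T$. The cost is thus $O(m^3\sqrt T)$, which is at most $T$ when $c_0$ is large enough.

*Consistency.* The expected update is

$$U_v=\frac1n\sum_i\chi_i\,\nabla\log P_\theta(v_i|v_{-i}),\qquad\chi_i=\Pr(\hat C_*\le\Lambda).$$

The factor $\chi_i$ depends on $\theta$ and $v_{-i}$, but not on $v_i$. So each term has conditional mean zero under $P_\theta$, given $v_{-i}$.

*Responsiveness.* When $b=0$ and $W=0$, every plan has barrier 2. Then

$$1-\chi_1\le\frac{2(\log2+E[\mathcal E])}{\log T}\le\frac12$$

for large $c_0$. Only the term $i=1$ affects $a_1$. For $v_1=1$ and $a_1\in[0,1]$, it contributes at least $\sigma(-1)/(2n)\ge1/(8n)$.

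*Elevation.* Hold the variables $Y_{jzy}$ fixed. Then $\log\hat C_*$ is a minimum of maxima of functions of $\theta$, each of which is a constant plus a signed sum of at most $2m$ terms $\log P_\theta(H_j=y|v^z)$. Each term is $\sqrt{n+1}$-Lipschitz. Averaging over $\Lambda$ and the $Y_{jzy}$ shows that $\chi_i$ is Lipschitz with constant $4m\sqrt{n+1}/\log T$.

For a closed path $\gamma$ of length at most one through a point $\theta_0$,

$$\oint_\gamma\chi_i\,d\log P_\theta(v_i|v_{-i})=\oint_\gamma\big(\chi_i-\chi_i(\theta_0)\big)\,d\log P_\theta(v_i|v_{-i}).$$

Since $\|\nabla\log P_\theta(v_i|v_{-i})\|\le\sqrt d$, this is at most $4m\sqrt{(n+1)d}/\log T$ in absolute value. ∎

### 5.3 TWO TRAINING POINTS

The lower bounds fail if the update may be quadratic in the data distribution. The following construction is a kernel Stein discrepancy (see Barp et al., 2019), differentiated by the likelihood-ratio method.

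**Proposition 1.** *Two independent training points from $D$ and six calls suffice to produce an update in $[-1,1]^d$ with mean $\nabla\Phi_D(\theta)$. Here $\Phi_D$ is real analytic and $\Phi_D\le0$, with equality exactly when $P_\theta=D$.*

*Proof.* Let $M_\theta(v,y)=\sum_hP(h|v)P(y|h)$ and $k(v,y)=2^{-\|v-y\|_1}$. The matrix $k$ is positive definite, being a tensor power of a positive definite $2\times2$ matrix. Viewing $D$ as a row vector, set

$$\Phi_D=-\tfrac14(D-DM_\theta)\,k\,(D-DM_\theta)^\top .$$

This vanishes exactly when $D$ is the unique stationary distribution $P_\theta$ of $M_\theta$.

Given training points $v,v'$, draw $h,\tilde h$ from $P(H|v)$ and $y,\tilde y$ from $P(V|h)$. Draw $h'$ from $P(H|v')$ and $y'$ from $P(V|h')$. Return

$$\tfrac12\big[k(v',y)-k(y',y)\big]\big[s(v,h)-s(v,\tilde h)+s(y,h)-s(\tilde y,h)\big].$$

Given $(v,h,y)$, the two brackets are independent. Their means are $((D-DM_\theta)k)(y)$ and $\nabla\log[P(h|v)P(y|h)]$. The output therefore has mean $\frac12(D-DM_\theta)k\,\nabla(DM_\theta)^\top=\nabla\Phi_D$. ∎

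## 6 DISCUSSION AND CONCLUSIONS

The failure of $CD_1$ to be a gradient is shared by every consistent, responsive Gibbs rule of bounded cost. For a fixed architecture and a fixed $\delta\le1/(8n)$, the smallest elevation such a rule can have with $T$ expected calls is $\Theta(1/\log T)$. The least worst-case cost of a nonzero rule with a proper objective grows as $e^{Bm/(m+1)}$.

These bounds concern access through samplers. A learner that reads all the parameters can compute the pseudolikelihood gradient directly, and one that combines two training points can use Proposition 1. Our upper bounds count only calls, and we have not optimized the search over plans. It remains open whether similar lower bounds hold when the layers can be clamped to real values, as in mean-field CD.
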